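# The Price of Learned Spectral Features in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

SpectralCIT (Fröhlich et al., 2025) tests conditional independence by learning $d$ singular functions of the partial covariance operator on one sample and computing their partial covariance on another. We determine how much power this design can have under the best possible training algorithm. Consider finite alphabets with nearly uniform masses, so that the operator is a $p\times q$ matrix with $p\le q$. Let the alternatives have rank at most $r$, and let both samples have size of order $n\gtrsim d^5pq\log(pq)$. Among tests that are calibrated on the held-out sample and have convex acceptance regions, the smallest detectable squared Hilbert–Schmidt norm is of order
$$\frac{\sqrt{pq}}{n}\min\{r,\sqrt{p/d}\}.$$
For the Frobenius statistic of SpectralCIT, with $d\le r$, the minimum becomes $\min\{r,\sqrt p,\sqrt{pq}/d\}$. Unrestricted tests reach $\sqrt{pq}/n$, so the loss can be polynomial. For sufficiently smooth Sobolev densities with randomized $Y$, a fixed number of features obeying a fourth-moment bound gives a sharp rate strictly between the testing and estimation rates.

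## 1 Introduction

A conditional independence (CI) test uses independent copies of $(X,Y,Z)$ to choose between
$$\mathcal H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad\mathcal H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
Some structure is needed for the problem to be solvable (Shah and Peters, 2020). Fröhlich et al. (2025) propose to learn that structure. Their test, **SpectralCIT**, fits $d$ leading singular functions of the partial covariance operator on a training set. It rejects when the $d\times d$ partial covariance matrix of these features, computed on $n$ fresh points, has a large Frobenius norm.

Their power theorem requires the top $d$ singular values to carry half of the squared Hilbert–Schmidt norm $\epsilon^2$. At constant error probability it also requires
$$\epsilon^2\gtrsim d\,\mathcal E^2+d^2/n, \tag{1}$$
where $\mathcal E$ is the operator-norm error of the learned rank-$d$ approximation. They leave rates for $\mathcal E$ open.

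**From estimation error to detection.** Condition (1) asks the learner to estimate the operator, and detection is usually easier than estimation. Split-sample tests that learn an unrestricted witness function attain minimax testing rates (Gerber et al., 2023; Kim and Ramdas, 2024). One might therefore hope that better training or a sharper analysis would do the same for SpectralCIT. We show that (1) can often be improved polynomially, but that the improvement generally stops short of the minimax rate.

**Contributions.** The first two results concern nearly uniform laws on finite alphabets, under the sample-size condition of Assumption 4.1.

**i.** We prove lower bounds for every feature learner, with no computational restriction. One covers all convex acceptance regions. A stronger one covers the Frobenius statistic when $d\le r$, and applies to SpectralCIT with its chi-squared threshold.

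**ii.** We match both bounds up to absolute constants, using polynomial-time tests that know neither $P_{X|Z}$ nor $P_{Y|Z}$.

**iii.** We find the sharp Sobolev rate for a fixed number of features, assuming enough smoothness, randomized $Y$, and a moment bound on the features.

**Paper organization.** Section 2 fixes the model and Section 3 defines the tests. Section 4 states the main results, and Section 5 works out two examples. Section 6 discusses earlier work. The proofs are in the appendix.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

**Partial covariance operator.** Put $\ddot Y=(Y,Z)$. For a law $P$, let $P^0=P_ZP_{X|Z}P_{Y|Z}$ be the CI law with the same $(X,Z)$ and $(Y,Z)$ marginals. The operator $\Sigma_P:L^2(\ddot Y)\to L^2(X)$ is defined by
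$$\langle f,\Sigma_Pg\rangle=\mathbb E_P[f(X)g(\ddot Y)]-\mathbb E_{P^0}[f(X)g(\ddot Y)] .$$
This is the operator $\Sigma_{X\ddot Y\cdot Z}$ of Fröhlich et al. It vanishes exactly under $\mathcal H_0$.

**Data spaces.** Outside Section 5.2, the alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite, with $|\mathcal X|$ and $|\mathcal Y|$ even. Let $p\le q$ be the two numbers $|\mathcal X|$ and $|\mathcal Y||\mathcal Z|$. Define
$$\mathcal P=\{P:\tfrac12\le pq\,P(x,y,z)\le2\ \text{ for all }x,y,z\},$$
$$\mathcal P(r,\epsilon)=\{P\in\mathcal P:\operatorname{rank}\Sigma_P\le r,\ \|\Sigma_P\|_{\rm HS}\ge\epsilon\}.$$

**Two benchmarks.** In the regime we study, unrestricted tests detect $\mathcal P(r,\epsilon)$ exactly when $\epsilon^2\gtrsim\sqrt{pq}/n$, for every $r$. Estimating a rank-$r$ operator has worst-case squared error at least of order $rq/n$. For $d=r$, this also bounds the worst-case expectation of $d\mathcal E^2$ in (1) from below. Both facts are standard, and Appendix D recalls the arguments.

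## 3 Testing with Learned Features

A *learner* is any randomized map from $m$ training points to features
$$u:\mathcal X\to\mathbb R^d,\qquad v:\mathcal Y\times\mathcal Z\to\mathbb R^d,\qquad w:\mathcal Z\to\mathbb R^{2d}.$$
The features need not be whitened, and some coordinates may vanish. From the centered empirical covariances of $n$ test points, form
$$\widehat\Delta=\widehat C_{uv}-\widehat C_{uw}\widehat C_{wv},\qquad \widehat T=n\|\widehat\Delta\|_F^2 .$$

**Two classes of tests.** A *convex test* accepts when $\widehat\Delta$ lies in a convex set. The set may depend on the training data, on the learner's randomness, and on the test-set values of $\ddot Y$. A *Frobenius test* is a convex test that thresholds $\widehat T$.

SpectralCIT is a Frobenius test. Convex tests also include its dimension-pruned version, other norms of $\widehat\Delta$, and linear statistics with learned weights. Some restriction on the acceptance set is needed: if the values of $u$ and $v$ are algebraically independent, one entry of $\widehat C_{uv}$ determines the whole centered contingency table.

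**Calibration.** Let $\pi(P,P')$ be the rejection probability when the training set is drawn from $P$ and the test set from $P'$. Call a test *split-valid* if
$$\pi(P,P^0)\le0.05\qquad\text{for all }P\in\mathcal P .$$
For a null law this is the usual level condition. It holds whenever the level is guaranteed conditionally on the training set. It prevents the learner from running some other test on the training set and hiding the answer in the threshold.

**Three learners.** The optimal tests use independent unbiased estimates $\widehat\Theta_1,\widehat\Theta_2,\widehat\Theta_3$ of the table $\Theta=\sqrt{pq}\,(P-P^0)$, oriented as a $p\times q$ matrix.

- **(L1) Spectral step, then regression.** Choose a unit vector $U$ maximizing $U^\top\widehat\Theta_1\widehat\Theta_2^\top U$. Test in the direction $UU^\top\widehat\Theta_3$.
- **(L2) Random features, then regression.** Do the same with a uniformly random orthonormal frame $U$.
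- **(L3) Random features on both sides.** Draw two random $d$-frames and threshold $\widehat T$.

Appendix C converts these directions into features and sets the thresholds.

## 4 Separation Rates with Spectral Representations

**Assumption 4.1.** We have $1\le d,r\le p$, $\;n\le m\le4n$, and $n\ge C_0\,d^5pq\log(pq)$, where $C_0$ is a sufficiently large absolute constant.

The range of $m$ includes the 80/20 split used by Fröhlich et al. Define
$$\kappa_{\rm cvx}=\min\{r,\sqrt{p/d}\},\qquad \kappa_{\rm F}=\min\{r,\sqrt p,\sqrt{pq}/d\}.$$

**Theorem 4.1 (Lower bound).** *Under Assumption 4.1, let $\epsilon^2=c\,\kappa_{\rm cvx}\sqrt{pq}/n$. For every convex test there is $P\in\mathcal P(r,\epsilon)$, with $P^0$ uniform, such that*
$$\pi(P,P)\le\pi(P,P^0)+0.1 .$$
*If $d\le r$, the same holds for every Frobenius test with $\kappa_{\rm F}$ in place of $\kappa_{\rm cvx}$.*

A split-valid test thus has power at most $0.15$ against this law. The restriction $d\le r$ agrees with the requirement in Fröhlich et al. that the $d$th singular value be positive.

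**Theorem 4.2 (Upper bound).** *Under Assumption 4.1, let $\epsilon^2=C\,\kappa_{\rm cvx}\sqrt{pq}/n$. Some split-valid convex test has $\pi(P,P)\ge0.9$ for all $P\in\mathcal P(r,\epsilon)$. The same holds for a split-valid Frobenius test with $\kappa_{\rm F}$ in place of $\kappa_{\rm cvx}$.*

So $\kappa_{\rm cvx}$ and, for $d\le r$, $\kappa_{\rm F}$ are the losses relative to unrestricted tests, up to constants.

**Why the features lose the signal.** When the loss is large, the training set alone distinguishes the hard alternatives from the null. The usual argument, which bounds the divergence between the full samples, is therefore unavailable. We instead study the posterior of the operator given the training set. A Poincaré inequality shows that its mean has small operator norm and that its fluctuations are small in every direction. No pair of $d$-dimensional subspaces then retains enough signal.

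**Consequences for SpectralCIT.** Take $d=r$. If $p\asymp q$ and $d\le\sqrt p$, the Frobenius rate is $dq/n$. The estimation cost in (1), including the factor $d$, is then necessary even though the rank is correctly specified. If $q\gg p$ or $d\gg\sqrt p$, the Frobenius rate is of smaller order than $dq/n$, so the statistic can detect alternatives well below the estimation cost.

**Corollary 4.3.** *Under Assumption 4.1, let $d\le r$ and $\epsilon^2=c\,\kappa_{\rm F}\sqrt{pq}/n$. Take any learner that whitens $u,v,w$ on the training set, and reject when $\widehat T$ exceeds the $0.95$ quantile of $\chi^2_{d^2}$. This test has power at most $0.2$ against some $P\in\mathcal P(r,\epsilon)$.*

**A caution on validity.** The validity theorem of Fröhlich et al. derives the chi-squared limit from sub-Gaussian features and vanishing whitening error. These hypotheses do not suffice. Let $Z$ be uniform on $\{\pm1\}^3$, and let $X,Y$ be conditionally independent signs with conditional mean $Z_1/4$. The features $u=x$, $v=y$, $w=(z_2,z_3)$ are bounded and exactly whitened, yet $\widehat\Delta\to1/16$. We do not use that theorem, and we calibrate our tests directly.

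## 5 Examples

### 5.1 Equal alphabets

Let all three alphabets have size $k$, so that $p=k$ and $q=k^2$. Under Assumption 4.1, the critical value of $n\epsilon^2$ has the following order.

| Procedure | Rank at most $d$ | No rank restriction |
|---|---|---|
| Unrestricted test | $k^{3/2}$ | $k^{3/2}$ |
| Best split-valid convex test | $k^{3/2}\min\{d,\sqrt{k/d}\}$ | $k^2/\sqrt d$ |
| Best split-valid Frobenius test | $k^{3/2}\min\{d,\sqrt k\}$ | $k^2$ |
| Estimation (lower bound) | $dk^2$ | $k^3$ |

In the last column, the Frobenius statistic loses a factor $\sqrt k$ for every $d\le k$. Additional features improve the rate only if the statistic changes too. A linear statistic with learned weights gains a factor $\sqrt d$.

### 5.2 Smooth densities

Let $(X,Y,Z)$ take values in $[0,1]^D$. Let $D_1\le D_2$ be the dimensions of $X$ and $\ddot Y$ in increasing order, and let $Q$ be the uniform law. The class $\mathcal S_s$ consists of the laws whose density $\rho$ satisfies $\frac12\le\rho\le2$ and $\|\rho-1\|_{H^s}\le1$, and under which $Y$ is uniform and independent of $Z$.

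Features can now have heavy tails, so we need a moment condition. Let $\phi$ list an $L^2(Q)$-orthonormal basis of the span of the centered coordinates of $u$. Let $\psi$ do the same for the span of $1$ and the coordinates of $v$ and $w$. For a small absolute constant $c_0$, we require
$$\Lambda:=\mathbb E_Q|\phi|^4\;\mathbb E_Q|\psi|^4\le c_0\,n/d^3. \tag{2}$$

**Theorem 5.1.** *Fix $d$ and an integer $s>D_2/4$. Consider convex tests that are split-valid on $\mathcal S_s$ and whose features satisfy (2). For large $n$, the infimum of those $\epsilon$ for which such a test has power at least $0.9$ on $\{P\in\mathcal S_s:\|\Sigma_P\|_{\rm HS}\ge\epsilon\}$ is of order*
$$n^{-2s/(4s+D+D_1)} .$$
*The constants depend on $s,D,d$. A Frobenius test with one pair of features attains the rate.*

This lies strictly between Ingster's testing rate $n^{-2s/(4s+D)}$ and the estimation rate $n^{-2s/(4s+2D)}$.

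## 6 Related Work

**Minimax tests.** Ingster and Suslina (2003) develop the general theory. The rate $\sqrt{pq}/n$ appears for Gaussian cross-covariances in Ramdas et al. (2016), and Carpentier and Nickl (2015) treat low-rank signal detection. Berrett et al. (2021) and Albert et al. (2022) study smooth independence testing. Canonne et al. (2018) and Neykov et al. (2021) study CI testing. These lower bounds apply to all tests, so they do not show the losses found here.

**Learned witnesses and representations.** Gerber et al. (2023), Kim and Ramdas (2024), and Lundborg et al. (2024) obtain optimal or nearly optimal rates by learning a direction on one sample and testing it on another. Our regression step is their idea, applied inside a subspace. Random projection tests go back at least to Lopes et al. (2011). Xu et al. (2026) and Attwood et al. (2026) learn representations for independence testing on a training split.

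The closest recent lower bounds we know are those of Kania et al. (2026), for Gaussian testing with fixed predicted directions. They too find a gap between weighted linear and chi-squared aggregation. Their predictions are given and their accuracy is a parameter, whereas we optimize over the learner. Li et al. (2014) prove lower bounds for bilinear sketches chosen without seeing the data. We know of no earlier sharp rate for low-rank features chosen from a training sample.

**Spiked matrices.** The term $r$ in our rates corresponds to the spectral threshold of Baik et al. (2005); see also Perry et al. (2018). Recovery of the shorter singular vector at this scale, which (L1) uses, is known (Cai and Zhang, 2018). The curvature argument in Lemma B.3 is the familiar high-temperature argument for spherical spin glasses (Gheissari and Jagannath, 2019).

## 7 Conclusions

In the models considered here, the best power available from $d$ learned features is determined up to constants. It can be much better than an analysis through estimation error suggests, and still polynomially worse than that of an unrestricted test. Better training cannot close the remaining gap.

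**Limitations.** We assume nearly uniform masses and more observations than cells, and the factor $d^5$ is probably not optimal. The Frobenius rate is shown to be sharp only for $d\le r$. Our upper bounds use learners chosen according to $(p,q,r,d)$ and their own thresholds. We do not show that the contrastive algorithm of Fröhlich et al. attains them.

## Appendix A. Background for the Proofs

Throughout, $G$ denotes a standard Gaussian vector or matrix of the appropriate size.

**(F1) Normal approximation** (Bentkus, 2005). Let $\xi_t\in\mathbb R^k$ be independent and centered, with covariances summing to $I$. For every convex set $\mathcal A$,
$$\Big|\mathbb P\Big(\sum_t\xi_t\in\mathcal A\Big)-\mathbb P(G\in\mathcal A)\Big|\le Ck^{1/4}\sum_t\mathbb E|\xi_t|^3 .$$

**(F2) Anti-concentration** (Carbery and Wright, 2001). If $F$ is a nonzero polynomial of degree at most two, then $\mathbb P(|F(G)|\le t\|F(G)\|_{L^2})\le C\sqrt t$.

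**(F3) Bakry–Émery criterion** (Anderson et al., 2010, §4.4 and Appendix F). In the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$. If $\mathrm{Ric}-\mathrm{Hess}\,\Phi\ge\lambda>0$, the probability measure with density proportional to $e^\Phi$ satisfies $\operatorname{Var}F\le\lambda^{-1}\mathbb E|\nabla F|^2$.

**(F4) Gaussian estimates.** A $p\times q$ Gaussian matrix has $\mathbb E\|G\|\le\sqrt p+\sqrt q$ and, for $p\le q$, $\mathbb E\|GG^\top-qI\|\le C\sqrt{pq}$ (Vershynin, 2018). Pinsker's inequality gives
$$\mathrm{TV}(N(a,\Gamma),N(a',I))\le C(|a-a'|+\|\Gamma-I\|_F).$$

**(F5) Random frames.** Let $U$ be a uniform orthonormal $j$-frame in $\mathbb R^k$. For each $\delta>0$ there is $c_\delta>0$ such that, for every fixed $\Theta$,
$$\mathbb P\big(\|U^\top\Theta\|_F^2\ge c_\delta(j/k)\|\Theta\|_F^2\big)\ge1-\delta .$$
Indeed, for a unit vector $x$, $|U^\top x|^2$ has the law of $\sum_{i\le j}G_i^2/\sum_{i\le k}G_i^2$. Hence $\mathbb P(|U^\top x|^2<tj/k)\to0$ as $t\to0$, uniformly in $j\le k$. Write $\Theta\Theta^\top=\sum_i\sigma_i^2x_ix_i^\top$ and apply Markov's inequality to $\sum_i\sigma_i^2\mathbf 1\{|U^\top x_i|^2<tj/k\}$.

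## Appendix B. Proofs of the Lower Bounds

### B.1 The hard instances

One construction covers the finite and smooth models. Let $Q=Q_X\otimes Q_{\ddot Y}$. Partition the ranges of $X$ and $\ddot Y$ into $k_1$ and $k_2$ cells of equal mass, with indicators $\mathbf 1_i$ and $\mathbf 1_j$. In Sections B.1–B.5, $p=\min(k_1,k_2)$ and $q=\max(k_1,k_2)$.

Choose $f(x)$ and $g(\ddot y)$, bounded by $1$ in absolute value, with $\mathbb E_Q[f\mathbf 1_i]=0$ and $\mathbb E_Q[g\mathbf 1_j\mid Z]=0$. For a $k_1\times k_2$ matrix $\Theta$, put $\vartheta=\sqrt{pq}\,\Theta$. When $\|\vartheta\|_\infty:=\max|\vartheta_{ij}|\le1$, define
$$\frac{dP_\Theta}{dQ}=1+\theta,\qquad\theta(x,\ddot y)=\vartheta_{ij}f(x)g(\ddot y)\quad\text{on cell }(i,j).$$
The $(X,Z)$ and $\ddot Y$ marginals are those of $Q$, so $P_\Theta^0=Q$. Define $\phi,\psi,\Lambda$ as in Section 5.2, relative to this $Q$.

**Proposition B.1.** *There are absolute constants $\eta,c,c_0,C_0>0$ with the following property. Suppose $r\le p$, $d\le2p$, $n\le m\le4n$ and $n\ge C_0d^5pq\log(2pq)$. Consider a test whose features satisfy (2), and assume either*

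*(a) the test is convex and $\kappa=\eta\kappa_{\rm cvx}$, or*

*(b) the test is Frobenius, $d\le2r$, and $\kappa=\eta\kappa_{\rm F}$.*

*Put $\epsilon^2=\kappa\sqrt{pq}/n$. Then some $\Theta$ of rank at most $r$, with $\|\vartheta\|_\infty\le\frac12$ and $c\epsilon\le\|\Theta\|_F\le10\epsilon$, satisfies $\pi(P_\Theta,P_\Theta)\le\pi(P_\Theta,Q)+0.1$.*

We call a quantity *small* if it tends to zero with $\eta$, $c_0$ and $1/C_0$, uniformly in all other parameters.

**The prior.** Let $A$ be a uniform orthonormal $r$-frame in $\mathbb R^p$, and let $B$ be an independent standard Gaussian $q\times r$ matrix. Set
$$\Theta=\epsilon AB^\top/\sqrt{rq},$$
transposed if $k_1>k_2$. Then $\|\Theta\|_F^2\sim\epsilon^2\chi^2_{rq}/(rq)$.

Given $A$, each entry of $\vartheta$ is centered Gaussian with variance $\epsilon^2(p/r)|A_i|^2$ for a row $A_i$ of $A$. By Jensen's inequality, $\mathbb E((p/r)|A_i|^2)^5\le\mathbb E(pA_{11}^2)^5\le C$. Therefore $\mathbb E\vartheta_{ij}^{10}\le C\epsilon^{10}$. Since $\kappa\le\eta\sqrt p$ and $n\ge d^5pq$,
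$$n\,d^{10}\epsilon^{10}\le\eta^5d^{10}p^5q^{5/2}/n^4\le\eta^5. \tag{3}$$
Let $\tau=\eta^{1/4}/d$. A union bound and (3) give $\mathbb P(\|\vartheta\|_\infty>\tau)\le C\eta^{5/2}$. For a suitable $c$ and small $\eta$, the event
$$\mathcal T=\{\|\vartheta\|_\infty\le\tau,\ c\epsilon\le\|\Theta\|_F\le10\epsilon\}$$
thus has probability at least $0.97$.

### B.2 Simulating the training set

**Lemma B.2.** *There is a randomized map, not depending on $\Theta$, that turns $\Upsilon=12\sqrt n\,\Theta+G$ into a sample whose law $\widetilde P_\Theta$ has small $\mathbb E[\mathbf 1_{\mathcal T}\mathrm{TV}(\widetilde P_\Theta,P_\Theta^{\otimes m})]$.*

*Proof.* A draw from $P_\Theta$ can be made in three steps. Choose a uniform cell $(i,j)$. Draw a sign $\sigma$ with mean $\vartheta_{ij}$. Then draw a point with density $1+\sigma fg$ relative to $Q$ conditioned on the cell. Only the sign depends on $\Theta$.

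Let $h=\lfloor9n/(pq)\rfloor\ge2m/(pq)$. By Chernoff's bound, no cell is chosen more than $h$ times, except with the small probability $pq\,e^{-m/(3pq)}$.

We have $\Upsilon_{ij}\sim N(4\vartheta_{ij}\sqrt{9n/(pq)},1)$. Rescaling and adding noise gives a $N(4\vartheta_{ij}\sqrt h,1)$ variable. By sufficiency of the sample mean, this yields $h$ independent $N(4\vartheta_{ij},1)$ variables. Convert each such variable $\xi$ into a sign with conditional mean
$$(8e^{1/2}\sin\xi-e^2\sin2\xi)/24\in[-1,1].$$
Its unconditional mean is
$$(8\sin4\vartheta_{ij}-\sin8\vartheta_{ij})/24=\vartheta_{ij}+O(|\vartheta_{ij}|^5).$$
On $\mathcal T$, using signs with these means costs Kullback–Leibler divergence at most $Cm(pq)^{-1}\sum_{i,j}\vartheta_{ij}^{10}$. Its prior expectation is at most $C\eta^5$ by (3). Pinsker's inequality completes the proof. ∎

### B.3 The posterior

**Lemma B.3.** *Let the frame $A$ have density proportional to $\exp\operatorname{tr}(A^\top HA)$ relative to the uniform law, where $H$ is symmetric and $\|H\|\le p/64$. Then, for every symmetric $H'$,*
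$$\|\mathbb EAA^\top\|\le16r/p,\qquad\operatorname{Var}\operatorname{tr}(A^\top H'A)\le Cr\|H'\|_F^2/p^2 .$$

*Proof.* If $r=p$, then $AA^\top=I$. If $p\le3$, use $\|AA^\top\|=1$ and $|\operatorname{tr}(A^\top H'A)|\le\sqrt r\|H'\|_F$.

Otherwise, view $A$ as the first $r$ columns of an element of $SO(p)$. Along a unit-speed geodesic it moves as $e^{t\Omega}A$, with $\Omega$ skew-symmetric and $\|\Omega\|_F=1$. The second derivative of the log-density is
$$2\operatorname{tr}(A^\top\Omega^\top H\Omega A)+2\operatorname{tr}(A^\top H\Omega^2A)\le4\|H\|\le p/16 .$$
As $(p-2)/4\ge p/8$, (F3) gives $\operatorname{Var}F\le(16/p)\mathbb E|\nabla F|^2$.

The law of $A$ is invariant under $A\mapsto-A$. For a unit vector $x$, each of the $r$ coordinates of $A^\top x$ is therefore centered and $1$-Lipschitz. This proves the first claim. A second application of the Poincaré inequality gives
$$\operatorname{Var}\operatorname{tr}(A^\top H'A)\le\frac{64}p\,\mathbb E\|H'A\|_F^2\le\frac{64}p\cdot\frac{16r}p\|H'\|_F^2 .\qquad∎$$

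**Lemma B.4.** *With probability at least $0.99$ over $\Upsilon$, the posterior mean $\overline\Theta=\mathbb E[\Theta\mid\Upsilon]$ satisfies*
$$n\|\overline\Theta\|^2\le\mu,\qquad\log\mathbb E\big[e^{\sqrt n\langle F,\Theta-\overline\Theta\rangle}\mid\Upsilon\big]\le\nu\|F\|_F^2\quad\text{whenever }\|F\|_F^2\le p,$$
*where*
$$\mu=\frac{C\kappa^2}p,\qquad\nu=C\Big(\frac\kappa{\sqrt{pq}}+\frac{\kappa^2}{rp}\Big).$$

*Proof.* The claim is invariant under transposition, so take $\Theta$ to be $p\times q$. Then $\Upsilon=\beta AB^\top+G$, where
$$\beta^2=144(\kappa/r)\sqrt{p/q}\le144\eta\sqrt{p/q}.$$
Given $A$, the columns of $\Upsilon$ are independent $N(0,I+\beta^2AA^\top)$ vectors. By (F4) and Markov's inequality, $\|\Upsilon\Upsilon^\top-qI\|\le C\sqrt{pq}$ with probability at least $0.99$. Fix such a $\Upsilon$, and note that $\|\Upsilon\|\le C\sqrt q$.

Integrating out $B$ shows that the posterior of $A$ has the form in Lemma B.3, with
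$$H=\frac{\beta^2}{2(1+\beta^2)}(\Upsilon\Upsilon^\top-qI),\qquad\|H\|\le C\eta p .$$
Subtracting $qI$ is allowed because $\operatorname{tr}A^\top A$ is constant. Given $(A,\Upsilon)$,
$$B=\frac{\beta}{1+\beta^2}\Upsilon^\top A+\frac{\Xi}{\sqrt{1+\beta^2}}$$
with $\Xi$ standard Gaussian. Hence $\sqrt n\,\Theta=AA^\top J+\beta'A\Xi^\top$, where
$$J=\frac{\beta^2\Upsilon}{12(1+\beta^2)},\qquad\|J\|\le\frac{C\kappa\sqrt p}r,\qquad0\le\beta'\le\beta .$$
Put $\Pi=\mathbb E[AA^\top\mid\Upsilon]$. Then $\sqrt n\,\overline\Theta=\Pi J$, and $\|\Pi\|\le16r/p$ gives the first bound.

For the second, integrate out $\Xi$:
$$\mathbb E\big[e^{\sqrt n\langle F,\Theta\rangle}\mid\Upsilon\big]=\mathbb E\big[e^{\operatorname{tr}(A^\top H'A)}\mid\Upsilon\big],\qquad H'=\tfrac12\big(JF^\top+FJ^\top+\beta'^2FF^\top\big).$$
If $\|F\|_F^2\le p$, then $\|H'\|_F\le C(\kappa/r)\sqrt p\,\|F\|_F\le C\eta p$. So Lemma B.3 applies to $H+tH'$ for all $t\in[0,1]$. The second derivative of $t\mapsto\log\mathbb E[e^{t\operatorname{tr}(A^\top H'A)}\mid\Upsilon]$ is the variance under that tilted law. By Taylor's formula, the value at $t=1$ is at most
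$$\operatorname{tr}(H'\Pi)+\frac{Cr}{p^2}\|H'\|_F^2\le\langle F,\Pi J\rangle+C\Big(\frac{\beta^2r}p+\frac{\kappa^2}{rp}\Big)\|F\|_F^2 .$$
Finally, $\beta^2r/p=144\kappa/\sqrt{pq}$. ∎

### B.4 The test set

Fix the features. We may assume that $u$ is nonconstant, since otherwise $\widehat\Delta=0$ under both test laws. The dimensions of $\phi$ and $\psi$ satisfy $d_1\le d$ and $d_2\le4d$. Put
$$S=n^{-1/2}\sum_{t=1}^n\phi(X_t)\psi(\ddot Y_t)^\top .$$
Let $\tilde v=v-\bar v-\widehat C_{vw}(w-\bar w)$, where bars denote test-set means. Then $\widehat\Delta=n^{-1}\sum_tu(X_t)\tilde v(\ddot Y_t)^\top$ and $\sum_t\tilde v(\ddot Y_t)=0$. Writing $u-\mathbb E_Qu=L\phi$ and $\tilde v=R^\top\psi$, we obtain the exact identity
$$\sqrt n\,\widehat\Delta=LSR. \tag{4}$$
Here $L$ and $R$ depend only on the features and on $\ddot Y_{1:n}$.

Under $P_\Theta$, the mean of $S$ is
$$M=\sqrt n\,U^\top\Theta V, \tag{5}$$
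where $U$ has rows $\sqrt{k_1}\,\mathbb E_Q[f\mathbf 1_i\phi^\top]$ and $V$ has rows $\sqrt{k_2}\,\mathbb E_Q[g\mathbf 1_j\psi^\top]$. Bessel's inequality gives $\|U\|,\|V\|\le1$.

**Lemma B.5.** *If $\|\vartheta\|_\infty\le\tau\le1/8$ and the test set is drawn from $P_\Theta$, then*
$$\mathbb E\sup_{\mathcal A\ \rm convex}\big|\mathbb P(S\in\mathcal A\mid\ddot Y_{1:n})-\mathbb P(M+G\in\mathcal A)\big|\le C\big(d\tau+\sqrt{d^3\Lambda/n}\big).$$

*Proof.* The $\ddot Y_t$ have law $Q_{\ddot Y}$. Given them, the $X_t$ are independent, with densities in $[1-\tau,1+\tau]$ relative to $Q_X$. By Bessel's inequality, the conditional mean $a_t$ of $\phi(X_t)$ has $|a_t|\le\tau$. Its conditional covariance therefore lies between $(1-2\tau)I$ and $(1+2\tau)I$.

Write $\psi_t=\psi(\ddot Y_t)$. The conditional mean of $S$ is $\widehat M=n^{-1/2}\sum_ta_t\psi_t^\top$, and $\mathbb E\|\widehat M-M\|_F^2\le4d\tau^2$.

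Let $\widehat\Psi=n^{-1}\sum_t\psi_t\psi_t^\top$, so that $\mathbb E\|\widehat\Psi-I\|_F^2\le\Lambda/n$. The conditional covariance $\Gamma$ of $S$ lies between $(1-2\tau)I\otimes\widehat\Psi$ and $(1+2\tau)I\otimes\widehat\Psi$. Since $d_1d_2\le4d^2$,
$$\mathbb E\|\Gamma-I\|_F\le Cd\big(\tau+\sqrt{\Lambda/n}\big).$$
Moreover, $\Gamma\succeq I/2$ except with probability $4\sqrt{\Lambda/n}$.

When $\Gamma\succeq I/2$, apply (F1) conditionally to $\Gamma^{-1/2}(S-\widehat M)$. By Cauchy–Schwarz, the expected error is at most
$$C\sqrt{d/n}\;\mathbb E_Q|\phi|^3\,\mathbb E_Q|\psi|^3\le C\sqrt{d^3\Lambda/n}.$$
Now use (F4) to replace $N(\widehat M,\Gamma)$ by $N(M,I)$. ∎

**Lemma B.6.** *Let $M$ be a random $d_1\times d_2$ matrix, independent of $G$, with mean $\overline M$. Suppose that $\|\overline M\|^2\le\mu$ and that $\log\mathbb Ee^{\langle F,M-\overline M\rangle}\le\nu\|F\|_F^2$ whenever $\|F\|_F^2\le d/2$. Let $\delta\le1$.*

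*(a) If $d\mu+d\nu\le\delta$, then $\mathrm{TV}(M+G,G)\le C\delta^{1/4}$.*

*(b) If $\mu+d\nu\le\delta$, then for all fixed $L,R,t$,*
$$\big|\mathbb P(\|L(M+G)R\|_F^2>t)-\mathbb P(\|LGR\|_F^2>t)\big|\le C\delta^{1/6}.$$

*Proof.* Letting $F\to0$ shows that $\operatorname{Cov}(M)\preceq2\nu I$.

(a) We have $\|\overline M\|_F^2\le d\mu\le\delta$. Hence $\mathbb E\|M\|_F^2\le9d\delta$ and $\mathbb E\langle M,\overline M\rangle^2\le3\delta^2$. The set
$$\mathcal B=\{M:\|M\|_F^2\le d/2,\ \langle M,\overline M\rangle\le\sqrt\delta\}$$
thus has probability at least $1-21\delta$. Consider the truncated likelihood ratio
$$\mathcal L(G)=\mathbb E_M\big[\mathbf 1_{\mathcal B}(M)e^{\langle M,G\rangle-\|M\|_F^2/2}\big].$$
For an independent copy $M'$, the hypothesis with $F=M'$ gives
$$\mathbb E\mathcal L^2\le\mathbb E\big[\mathbf 1_{\mathcal B}(M')e^{\langle M,M'\rangle}\big]\le e^{\sqrt\delta+\nu d/2}.$$
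Since $\mathbb E\mathcal L\ge1-21\delta$, we get $\mathbb E(\mathcal L-1)^2\le C\sqrt\delta$. The full likelihood ratio differs from $\mathcal L$ by at most $21\delta$ in $L^1$. This proves (a).

(b) Write $T(W)=\|LWR\|_F^2$. The claim is trivial if $L$ or $R$ vanishes. Otherwise rescale so that $\|L^\top L\|_F=\|RR^\top\|_F=1$. Then $\operatorname{Var}T(G)=2$, and
$$T(\overline M)=\langle\overline M^\top L^\top L\overline M,RR^\top\rangle\le\mu,\qquad\mathbb ET(M-\overline M)\le2\nu\|L\|_F^2\|R\|_F^2\le4d\nu .$$
So $\mathbb ET(M)\le4\delta$. Given $M$, the cross term $2\langle L^\top LMRR^\top,G\rangle$ in $T(M+G)$ is centered with variance at most $4T(M)$. Therefore $\mathbb E|T(M+G)-T(G)|\le C\sqrt\delta$.

By Markov's inequality and (F2), the two probabilities differ by at most $C\sqrt\delta/x+C\sqrt x$ for any $x>0$. Take $x=\delta^{1/3}$. ∎

### B.5 Proof of Proposition B.1

Let $\mathcal D$ consist of the training set, the learner's randomness, and $\ddot Y_{1:n}$. The last of these has the same law under every $P_\Theta$ and under $Q$. By (4), the test accepts when $S$ lies in a convex set $\mathcal A_{\mathcal D}$. With $M$ as in (5), define
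$$\gamma(\Theta,\mathcal D)=\mathbb P_G(G\in\mathcal A_{\mathcal D})-\mathbb P_G(M+G\in\mathcal A_{\mathcal D})\in[-1,1].$$

For $\Theta\in\mathcal T$, apply Lemma B.5 to $\Theta$ and to $0$. It shows that $\pi(P_\Theta,P_\Theta)-\pi(P_\Theta,Q)$ differs from $\mathbb E[\gamma\mid\Theta]$ by a small amount.

Average this over $\mathcal T$. By Lemma B.2 we may then replace the training set by the simulated one, at small cost. The simulated $\mathcal D$ is defined for every $\Theta$, and it is independent of $\Theta$ given $\Upsilon$. Removing the restriction to $\mathcal T$ costs at most $0.03$. Restricting to the event of Lemma B.4 costs at most $0.01$.

Now condition on $(\Upsilon,\mathcal D)$. This fixes $U,V,L,R$ and $\mathcal A_{\mathcal D}$, while $\Theta$ keeps its posterior law given $\Upsilon$. As $U,V$ are contractions and $d/2\le p$, the matrix $M$ meets the hypotheses of Lemma B.6 with the $\mu,\nu$ of Lemma B.4.

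In case (a), $\kappa\le\eta\sqrt{p/d}$, so
$$d\mu+d\nu\le C\big(\eta^2+\eta\sqrt{d/q}\big)\le C\eta .$$
In case (b), $\kappa\le\eta\sqrt p$ and $\kappa\le\eta\sqrt{pq}/d$, so
$$\mu+d\nu\le C\big(\eta^2+\eta+\eta^2d/r\big)\le C\eta .$$
In both cases Lemma B.6 makes $\mathbb E[\gamma\mid\Upsilon,\mathcal D]$ small. Choose the constants so that all small terms sum to at most $0.01$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal T}\{\pi(P_\Theta,P_\Theta)-\pi(P_\Theta,Q)\}\big]\le0.05 .$$
Since $\mathbb P(\mathcal T)\ge0.97$, some $\Theta\in\mathcal T$ of rank at most $r$ has difference at most $0.1$. ∎

### B.6 Proofs of Theorem 4.1 and Corollary 4.3

*Theorem 4.1.* Return to the notation of Section 2, and let $Q$ be uniform. Pair up the letters of $\mathcal X$, and those of $\mathcal Y$. The cells are the pairs $\{x,x'\}$ and $\{(y,z),(y',z)\}$. Let $f$ and $g$ take the values $+1$ and $-1$ on the two points of each cell.

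The functions $\sqrt{k_1}f\mathbf 1_i$ are orthonormal, as are the $\sqrt{k_2}g\mathbf 1_j$. Hence $\Sigma_{P_\Theta}$ has the same nonzero singular values as $\Theta$. Also, $|\phi|^2\le|\mathcal X|$ and $|\psi|^2\le|\mathcal Y||\mathcal Z|$ pointwise. Thus $\Lambda\le4d^2pq$, and (2) holds for every learner when $C_0$ is large.

Apply Proposition B.1 with $p/2$, $q/2$ and rank $\min(r,p/2)$. This changes the rates by constant factors only, and $\|\vartheta\|_\infty\le\frac12$ gives $P_\Theta\in\mathcal P$. ∎

*Corollary 4.3.* Take the law $P$ from Theorem 4.1. It suffices to show that $\pi(P,Q)\le0.1$.

By Chernoff's bound, with probability at least $0.99$, the training laws of $X$ and $\ddot Y$ and the test law of $\ddot Y$ have empirical masses within factors $1\pm\omega$ of uniform, where $\omega=C/(d\sqrt{C_0})$. Covariance and second-moment matrices under these empirical laws and under $Q$ then agree within the same factors, in the positive semidefinite order.

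Whitening therefore gives $LL^\top\preceq(1+C\omega)I$, $\widehat C_{vv}\preceq(1+C\omega)I$ and $\widehat C_{ww}\preceq2I$. The test-set second moment of $\tilde v$ is
$$\widehat C_{vv}-\widehat C_{vw}(2I-\widehat C_{ww})\widehat C_{wv}\preceq\widehat C_{vv}.$$
Hence $R^\top R=\mathbb E_Q\tilde v\tilde v^\top\preceq(1+C\omega)I$.

It follows that $\|LGR\|_F^2$ is stochastically at most $(1+C\omega)\chi^2_{d^2}$. By (F4), that law is within $Cd\omega$ of $\chi^2_{d^2}$ in total variation. Lemma B.5 with $\Theta=0$ now gives $\pi(P,Q)\le0.1$ for large $C_0$. ∎

## Appendix C. Proof of Theorem 4.2

Here $k_1=|\mathcal X|$, $k_2=|\mathcal Y||\mathcal Z|$, $K=pq$ and $\Theta=\sqrt K(P-P^0)$. We write $\xi=O_{\mathbb P}(t)$ if, for every $\delta>0$, $\mathbb P(|\xi|>C_\delta t)\le\delta$ with $C_\delta$ depending only on $\delta$.

For $P\in\mathcal P$ we have $KP^0\le8$. In orthonormal bases, the matrix of $\Sigma_P$ is $(P-P^0)/\sqrt{P_XP_{\ddot Y}}$. Hence
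$$\operatorname{rank}\Theta=\operatorname{rank}\Sigma_P,\qquad\tfrac12\|\Theta\|_F\le\|\Sigma_P\|_{\rm HS}\le2\|\Theta\|_F .$$

### C.1 Estimating the table

Reserve half of the training set as a supply of draws from the laws $P_{Y|Z=z}$. From the other half take three batches of $\ell=\lfloor n/200\rfloor$ points. Give each point an unused reserved draw $Y_t'$ with the same value of $Z$. Keep a further $h=\lfloor n/(20|\mathcal Z|)\rfloor$ draws for each $z$.

Except with probability $C|\mathcal Z|e^{-cn/|\mathcal Z|}$, the supply for each $z$ is at least $n/(8|\mathcal Z|)$ and the demand is at most $12\ell/|\mathcal Z|+h$, which is smaller. This failure probability is as small as we wish for large $C_0$. We may therefore analyze the procedure as if the supply were unlimited.

Each batch gives an unbiased estimate
$$\widehat\Theta=\frac{\sqrt K}\ell\sum_{t=1}^\ell e_{X_t}\big(e_{(Y_t,Z_t)}-e_{(Y_t',Z_t)}\big)^\top,$$
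because $(X_t,Y_t',Z_t)\sim P^0$. Orient the error $\mathsf E=\widehat\Theta-\Theta$ as a $p\times q$ matrix. For any fixed $F$ and any fixed orthonormal $j$-frame $W$ in $\mathbb R^q$,
$$\mathbb E\langle F,\mathsf E\rangle^2\le\frac{C\|F\|_F^2}n,\qquad\mathbb E\|\mathsf EW\|\le\frac{C(\sqrt p+\sqrt j)}{\sqrt n}. \tag{6}$$

The first bound follows from $KP,KP^0\le8$. For the second, apply Gaussian symmetrization to each of the two empirical tables in $\widehat\Theta$. Given the sample, the symmetrized table has independent centered Gaussian entries. Their variances are at most $Kn_{\max}/\ell^2$, where $n_{\max}$ is the largest cell count. By Jensen's inequality, raising all variances to this value can only increase the expected norm. Now use (F4) and $\mathbb En_{\max}\le C(\ell/K+\log K)\le C\ell/K$.

### C.2 From frames to features

Let $U$ and $V$ be orthonormal $j$-frames in $\mathbb R^{k_1}$ and $\mathbb R^{k_2}$, with $j\le d$, chosen from the three batches or at random. Condition on them. Put
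$$u(x)=\sqrt{k_1}\,U^\top e_x,\qquad v_0(\ddot y)=\sqrt{k_2}\,V^\top e_{\ddot y},\qquad b(z)=\mathbb E[v_0\mid Z=z].$$
Let $\hat b(z)$ average $v_0(\cdot,z)$ over the $h$ kept draws $Y_{z,l}$. Our features are $u$, $v=v_0-\hat b(Z)$ and $w=0$, padded with zeros.

Write $\dot u=u-\mathbb Eu$, $\dot v=v_0-b(Z)$ and $a(z)=\mathbb E[\dot u\mid Z=z]$. The bounds on the masses give
$$\mathbb E\dot u\dot u^\top\preceq2I,\quad\mathbb E\dot v\dot v^\top\preceq2I,\quad|\dot u|\le2\sqrt{k_1},\quad|\dot v|\le2\sqrt{k_2},\quad\mathbb E[|\dot u|^2\mid Z]\le Cd. \tag{7}$$
Let the test set come from $P'=P$ or $P'=P^0$, and put $\Theta'=\Theta$ or $\Theta'=0$ accordingly. Then $\mathbb E_{P'}\dot u\dot v^\top=U^\top\Theta'V$.

**Lemma C.1.** *We have $\sqrt n\,\widehat\Delta=\sqrt n\,U^\top\Theta'V+N+\mathrm{Rem}$, where*
$$N=\frac1{\sqrt n}\sum_{t=1}^n\big(\dot u_t\dot v_t^\top-U^\top\Theta'V\big)-\frac{\sqrt n}h\sum_z\sum_{l=1}^hP_Z(z)\,a(z)\,\dot v(Y_{z,l},z)^\top .$$
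*Moreover, $\mathbb EN=0$, $\operatorname{Cov}(N)\preceq CI$, $\operatorname{Var}\|N\|_F^2\le Cd^2$ and $\mathbb E\|\mathrm{Rem}\|_F\le C$.*

*Proof.* Let $\zeta=b-\hat b$, so that $v=\dot v+\zeta(Z)$ and $\mathbb E|\zeta(Z)|^2\le2d/h$. The second term of $N$, with its sign, equals $\sqrt n\,\mathbb E[\dot u\zeta(Z)^\top\mid\zeta]$. Hence
$$\mathrm{Rem}=\frac1{\sqrt n}\sum_t\big(\dot u_t\zeta(Z_t)^\top-\mathbb E[\dot u\zeta(Z)^\top\mid\zeta]\big)-\sqrt n\,(\bar u-\mathbb Eu)\bar v^\top .$$
By (7) and $\mathbb E|\bar v|^2\le Cd/h$, both terms have expected norm at most $Cd/\sqrt h\le C$.

The summands of $N$ are independent and centered. Since $P'\le C\,P_X\otimes P_{\ddot Y}$, (7) gives $\mathbb E_{P'}(\dot u^\top F\dot v)^2\le C\|F\|_F^2$. This bounds the variance of the first sum in direction $F$. By Jensen's inequality and $nP_Z(z)/h\le C$, the variance of the second is at most $C\,\mathbb E_{P^0}(\dot u^\top F\dot v)^2$. So $\operatorname{Cov}(N)\preceq CI$.

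Each summand $\xi$ has $\|\xi\|_F\le C\sqrt{K/n}\le C$. Therefore
$$\operatorname{Var}\|N\|_F^2\le\sum_\xi\mathbb E\|\xi\|_F^4+2\|\operatorname{Cov}N\|_F^2\le Cd^2.\qquad∎$$

### C.3 Learners (L1) and (L2)

Suppose the batches produce a direction $\Phi=UFV^\top$ of rank at most $d$, with $\|F\|_F=1$. Lemma C.1 gives
$$\sqrt n\langle F,\widehat\Delta\rangle=\sqrt n\langle\Phi,\Theta'\rangle+O_{\mathbb P}(1).$$
Reject when the left side exceeds a large constant $C_1$ in absolute value. This is a split-valid convex test, and a Frobenius test when $\Phi$ has rank one. It has power at least $0.9$ once $\sqrt n\langle\Phi,\Theta\rangle\ge2C_1$ with probability at least $0.97$.

Orient $\Theta$ as $p\times q$. Let $W$ be a $j$-frame in $\mathbb R^p$, independent of $\widehat\Theta_3$, and let $\Phi$ be $WW^\top\widehat\Theta_3$ normalized. Put $x=\sqrt n\|W^\top\Theta\|_F$. By the first bound in (6),
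$$n\langle W^\top\widehat\Theta_3,W^\top\Theta\rangle=x^2+O_{\mathbb P}(x),\qquad\sqrt n\|W^\top\widehat\Theta_3\|_F\le x+O_{\mathbb P}(\sqrt{jq}).$$
The ratio of the two left sides is $\sqrt n\langle\Phi,\Theta\rangle$. It therefore suffices that, with probability at least $0.99$,
$$x^2\ge C_2\sqrt{jq} \tag{8}$$
for a large constant $C_2$. Below, $\lambda$ is a sufficiently large absolute constant.

**Learner (L2).** Take $W$ uniformly at random. By (F5), (8) holds when $n\|\Theta\|_F^2\ge\lambda\sqrt{pq}\sqrt{p/j}$. The choice $j=d$ gives the term $\sqrt{p/d}$ for convex tests. The choice $j=1$ gives the term $\sqrt p$ for Frobenius tests.

**Learner (L1).** Suppose $n\|\Theta\|_F^2\ge\lambda r\sqrt{pq}$. Then $\sigma=\|\Theta\|$ satisfies $n\sigma^2\ge\lambda\sqrt{pq}$. We have
$$\widehat\Theta_1\widehat\Theta_2^\top-\Theta\Theta^\top=\mathsf E_1\Theta^\top+\Theta\mathsf E_2^\top+\mathsf E_1\mathsf E_2^\top .$$
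The row spaces of $\Theta$ and $\mathsf E_2$ have dimension at most $p$. Apply (6), conditionally on $\mathsf E_2$ for the last term. The expected operator norm of the right side is at most
$$C\big(\sigma\sqrt{p/n}+\sqrt{pq}/n\big)\le C\sigma^2/\sqrt\lambda .$$
So the norm is at most $\sigma^2/4$ with probability at least $0.99$. A unit vector $W$ maximizing $W^\top\widehat\Theta_1\widehat\Theta_2^\top W$ then has $|\Theta^\top W|^2\ge\sigma^2/2$. Thus (8) holds with $j=1$, which gives the term $r$ for both classes.

### C.4 Learner (L3)

The term $\sqrt{pq}/d$ matters only when $d>\sqrt q$. In that case $K\le d^4$, so $n\ge K^2$. Take independent uniform $d$-frames $U$ and $V$. Put
$$y=\sqrt n\|U^\top\Theta'V\|_F,\qquad t(P')=\mathbb E[\|N\|_F^2\mid U,V]\le Cd^2 .$$
Expanding the square in Lemma C.1 gives
$$\widehat T=y^2+t(P')+O_{\mathbb P}(y+d). \tag{9}$$

**Calibration.** From the definition of $N$,
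$$t(P^0)=\mathbb E\big[\alpha(Z)|\dot v|^2\big],\qquad\alpha(z)=\mathbb E[|\dot u|^2\mid Z=z]+\frac{nP_Z(z)}h|a(z)|^2\le Cd .$$
Let $\hat t$ be this expression with $P$ replaced throughout by the empirical training law.

With probability at least $0.99$, every empirical mass has relative error at most $\omega=C\sqrt{K\log K/n}\le1/(10d)$. All marginal and conditional masses then have relative error at most $C\omega$. Consequently $\mathbb Eu$ and each $a(z)$ change by at most $C\omega\sqrt d$, and $\alpha$ changes by at most $C\omega d$ uniformly. The function $\dot v$ changes by at most $C\omega\sqrt d$ in $L^2$. Hence
$$|\hat t-t(P^0)|\le C\omega d^2\le Cd .$$
By (9), rejecting when $\widehat T>\hat t+C_3d$ is split-valid for a large constant $C_3$.

**Power.** Let $P'=P$. Two applications of (F5) give $y^2\ge c\,nd^2\|\Theta\|_F^2/K$ with probability at least $0.99$. Also,
$$t(P)-t(P^0)=\sum_{x,\ddot y}(P-P^0)(x,\ddot y)\,|\dot u(x)|^2|\dot v(\ddot y)|^2-\frac{y^2}n .$$
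By Cauchy–Schwarz and (7), the absolute value of the sum is at most
$$Cd\sqrt K\,\|\Theta\|_F\le CyK/\sqrt n\le Cy .$$
So (9) yields $\widehat T-\hat t\ge y^2/2-O_{\mathbb P}(y+d)$ on these events. The test has power at least $0.9$ once $y^2$ is a large multiple of $d$. This holds when
$$n\|\Theta\|_F^2\ge\lambda K/d=\lambda\sqrt{pq}\cdot\sqrt{pq}/d .$$

Choosing the learner that corresponds to the smallest term proves Theorem 4.2. ∎

## Appendix D. Smooth Densities and the Benchmarks

### D.1 Proof of Theorem 5.1

Constants here may depend on $s,D,d$. Divide $[0,1]^D$ into cubes of side $1/k$, with $k\asymp n^{2/(4s+D+D_1)}$. Then $p=k^{D_1}$, $q=k^{D_2}$ and $p\sqrt q/n\asymp k^{-2s}$. Since $s>D_2/4$, we have $pq\log(pq)=o(n)$.

**Lower bound.** Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$ and $\int\chi=0$. On each cell, let $f$ and $g$ be products of rescaled copies of $\chi$, one for each coordinate. They meet the conditions of Section B.1. Since the supports are disjoint,
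$$\|\Sigma_{P_\Theta}\|_{\rm HS}=\|\theta\|_2\asymp\|\Theta\|_F,\qquad\|\theta\|_{H^s}\le Ck^s\|\Theta\|_F .$$
Apply Proposition B.1(a) with $r=p$. The resulting $\Theta$ has $\|\Theta\|_F^2\asymp p\sqrt q/n$. If the constant in the choice of $k$ is small enough, then $\|\theta\|_{H^s}\le1$, so $P_\Theta\in\mathcal S_s$. The test has power at most $0.15$ against this law.

**Upper bound.** Take $k$ to be a multiple of $2s$ and bin the data. The binned law lies in $\mathcal P$. The density of $P^0$ is $\rho^0=\int\rho\,dy$, so binning commutes with $P\mapsto P^0$. The function $\theta=\rho-\rho^0$ has $\|\theta\|_{H^s}\le2$. If $\Pi_k$ denotes averaging over cubes, the binned table satisfies $\|\Theta\|_F=\|\Pi_k\theta\|_2$.

Group the cubes into blocks of side $s/k$. The Bramble–Hilbert lemma gives a function $\theta_0$, polynomial of degree less than $s$ on each block, with $\|\theta-\theta_0\|_2\le Ck^{-s}$. Such a polynomial is determined by its $s^D$ cube averages. By scaling and equivalence of norms, $\|\theta_0\|_2\le C\|\Pi_k\theta_0\|_2$. Therefore
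$$\|\Sigma_P\|_{\rm HS}\le2\|\theta\|_2\le C\|\Theta\|_F+Ck^{-s}.$$
Apply Theorem 4.2 to the binned data with $d=1$ and $r=p$. The resulting Frobenius test is split-valid, and it has power at least $0.9$ once $\|\Sigma_P\|_{\rm HS}$ is a large multiple of $k^{-s}$. Its features are constant on cubes, so $\Lambda\le4pq=o(n)$ and (2) holds. ∎

### D.2 The benchmarks of Section 2

We work under Assumption 4.1 and use the cells of Section B.6, with $p'=p/2$ and $q'=q/2$.

**Unrestricted testing.** By (6), $\langle\widehat\Theta_1,\widehat\Theta_2\rangle$ has mean $\|\Theta\|_F^2$ and variance at most $C(\|\Theta\|_F^2/n+pq/n^2)$. Chebyshev's inequality gives the upper bound $\epsilon^2\lesssim\sqrt{pq}/n$.

For the lower bound, take $\vartheta=\epsilon ab^\top$, with independent uniform sign vectors $a$ and $b$. With $N=m+n$ observations, the chi-squared divergence of the mixture from $Q^{\otimes N}$ satisfies
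$$1+\chi^2\le\mathbb E\exp\Big(\frac{N\epsilon^2\langle a,a'\rangle\langle b,b'\rangle}{p'q'}\Big)\le\Big(1-\frac{N^2\epsilon^4}{p'q'}\Big)^{-1/2},$$
where $a',b'$ are independent copies. This is close to $1$ when $\epsilon^2\le c\sqrt{pq}/n$.

**Estimation.** Divide the $p'$ cells on the shorter side into $r'=\min(r,p')$ nearly equal groups. Let $\vartheta=\pm t$ be constant on each pair of a group and a cell on the longer side. These matrices have rank at most $r$ and form a hypercube of dimension $r'q'$.

For neighboring vertices, the training sets have Kullback–Leibler divergence at most $Cmt^2/(r'q')$. With $t^2=c\,r'q'/m$, Assouad's lemma gives worst-case risk $\mathbb E\|\widehat\Sigma-\Sigma_P\|_{\rm HS}^2\ge c\,rq/n$. When $d=r$, the error of a rank-$d$ estimate has rank at most $2d$. Hence $2d\,\mathcal E^2\ge\|\widehat\Sigma-\Sigma_P\|_{\rm HS}^2$, and the same lower bound applies to $d\,\mathcal E^2$.
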